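\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,latexsym,times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof}{\noindent{\em Proof. }}{\hfill $\Box$ \vspace{1em}}

\newcommand{\E}{{\mathbb E}}
\newcommand{\Pro}{{\mathbb P}}
\newcommand{\Var}{{\mathbb V}{\rm ar}}
\newcommand{\Z}{{\mathbf Z}}
\newcommand{\z}{{\mathbf z}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\taum}{\tau_{\rm mix}}
\newcommand{\taus}{\bar\tau_{\rm mix}}
\newcommand{\ep}{\epsilon}

\begin{document}
\title{Quadratic or exponential mixing for Latent Dirichlet Allocation with two topics}
\author{Claude}
\date{Autonomous unpublished manuscript}
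\maketitle

\begin{abstract}
Inference in Latent Dirichlet Allocation is commonly done by Gibbs sampling of the topic labels. Jonasson gave a mixing time bound of order $m^2\log m$, from typical starting states, for one corpus of two documents of length $m$ over two words, with two topics and uniform priors. We determine the order of the mixing time for two topics, any fixed numbers of documents and distinct words, all Dirichlet priors that treat the topics alike, and almost every table of word frequencies. Up to an exchange of the two topic names, the worst case mixing time for a corpus of $n$ words is of order exactly $n^2$ if the likelihood has one local maximum among matrices of rank two, and is exponential otherwise. The first case includes Jonasson's corpus for all such priors, which refutes his conjectured order $m^{3-2\ep}\log m$ for a small prior parameter $\ep$. It also includes corpora generated by the model.
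\end{abstract}

\noindent{\em AMS Subject classification:\/ 60J10} \\
\noindent{\em Key words and phrases:\/ mixing time, Gibbs sampler, topic model, Poincar\'e inequality, label switching} \\
\noindent{\em Short title: Quadratic or exponential mixing for LDA}

\section{Introduction}

The posterior of a Bayesian model can seldom be sampled directly. The usual remedy is Markov chain Monte Carlo, whose output can be trusted only if the chain has been run for long enough. For models with latent labels, the chain is typically the Gibbs sampler, which in each step picks one label uniformly at random and redraws it from its conditional distribution given the others. In this paper we find the order of the number of steps required for Latent Dirichlet Allocation (LDA) with two topics.

LDA, due to Blei, Ng and Jordan \cite{BNJ}, describes a corpus of $D\ge2$ documents over a vocabulary $[V]=\{1,\ldots,V\}$, $V\ge2$. Call the topics $A$ and $B$, and fix $\alpha>0$ and $\beta\in(0,\infty)^V$. Document $d$ gets a topic proportion $\theta_d\sim{\rm Beta}(\alpha,\alpha)$, and the topics get word distributions $\phi_A,\phi_B\sim{\rm Dir}(\beta)$, all independently. Given these, each position of document $d$ independently receives topic $A$ with probability $\theta_d$ and topic $B$ otherwise, and then a word from the distribution of that topic. Only the words are observed.

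Let $n_{dj}$ be the number of times word $j$ occurs in document $d$, let $n=\sum_{d,j}n_{dj}$, and put $\hat P=(n_{dj}/n)$. Write $\pi$ for the posterior distribution of the topics $\Z\in S=\{A,B\}^n$. Let $R=\{R_t\}$ be the Gibbs sampler for $\pi$, which is the random scan version of the collapsed sampler of \cite{GS}.

Jonasson \cite{J1} considered $D=V=2$, uniform priors, and two documents of length $m$ with $n_{11}=3m/10$ and $n_{21}=6m/10$. His main theorem bounds the mixing time by $O(m^2\log m)$ for starting states in a set of probability $1-m^{-10}$. He expected a similar bound for more documents and words, and he conjectured the order $m^{3-2\ep}\log m$ when $\alpha=\ep<1/2$. In \cite{J2} he exhibited a corpus with exponential mixing time; see also \cite{JM}. Our result says which of the two behaviors occurs for almost every table of word frequencies, and gives the exact order in the fast case.

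Two definitions are needed first. Let $\bar\z$ be $\z$ with all $A$'s and $B$'s exchanged. This exchange preserves both $\pi$ and the dynamics, and $\z$ and $\bar\z$ describe the same division of the corpus into topics.

\begin{definition}
For $\kappa\in(0,1)$ and $\z\in S$, the mixing time and the mixing time up to relabeling are
\begin{align*}
\taum(\kappa,\z)&=\min\{t:\|\Pro_\z(R_t\in\cdot)-\pi\|_{TV}\le\kappa\},\\
\taus(\kappa,\z)&=\min\{t:\|\tfrac12\Pro_\z(R_t\in\cdot)+\tfrac12\Pro_{\bar\z}(R_t\in\cdot)-\pi\|_{TV}\le\kappa\}.
\end{align*}
\end{definition}

Thus $\taus$ is the ordinary mixing time of the chain lumped to the pairs $\{\z,\bar\z\}$. Its maximum over $\z$ also bounds the mixing time of $R$ itself from any initial distribution invariant under the exchange, such as independent uniform labels.

A {\em frequency matrix} is a $D\times V$ matrix $P$ with positive entries summing to $1$. Its row sums are denoted by $r_d$ and its column sums by $q_j$. For a row stochastic $D\times V$ matrix $M$, put
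\[\ell_P(M)=-\sum_{d,j}P_{dj}\log M_{dj}.\]
Let $\cM$ be the manifold of row stochastic matrices with positive entries and rank exactly two.

\begin{definition}
A frequency matrix $P$ is regular if
\begin{itemize}
\item[(R1)] $\sum_{d\in I}\sum_{j\in J}(P_{dj}-r_dq_j)\neq0$ for all nonempty proper subsets $I\subset[D]$ and $J\subset[V]$, and
\item[(R2)] every critical point of $\ell_P$ on $\cM$ has a nonsingular Hessian, no two equal rows and no two proportional columns.
\end{itemize}
\end{definition}

\begin{theorem}\label{ta}
Almost every frequency matrix is regular. If $P$ is regular, there are positive constants $\delta,c,C$, depending only on $P,\alpha,\beta$, such that the following holds for every corpus with $n\ge C$ and $|\hat P-P|\le\delta$.
\begin{itemize}
\item[(a)] If $\ell_P$ has exactly one local minimum on $\cM$, then for all $\kappa\in(0,1/4]$,
\begin{equation}\label{emain}
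c\,n^2\log(1/\kappa)\le\max_{\z\in S}\taus(\kappa,\z)\le C\,n^2\log(1/\kappa).
\end{equation}
Moreover, for all $t\ge0$,
\begin{equation}\label{etyp}
\pi\{\z:\taus(\tfrac14,\z)\le t\}\le\frac{Ct}{n^2},\qquad
\pi\{\z:\taum(\tfrac14,\z)\le e^{cn}\}\le\frac Cn.
\end{equation}
\item[(b)] Otherwise $\max_{\z}\taus(1/4,\z)\ge e^{cn}$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{ca}
The matrix $P$ is regular and falls under case (a)
\begin{itemize}
\item[(i)] whenever $D=V=2$ and $\det P\ne0$,
\item[(ii)] for almost every $P$ if $D=2$ or $V=2$,
\item[(iii)] almost surely, for any $D$ and $V$, if $P=\lim\hat P$ for a corpus generated by the model, with relative document lengths converging to positive limits.
\end{itemize}
\end{corollary}

By (i), the corpus of \cite{J1} has mixing time of order $m^2$ up to relabeling, for all $\alpha$ and $\beta$. The upper bound holds from every state, and the lower bound holds from most states. The second part of (\ref{etyp}) shows that relabeling cannot be left out. In particular the theorem of \cite{J1}, whose proof treats one of two mirror image parts of the posterior, must be read as a statement about $\taus$. The conjectured order $m^{3-2\ep}\log m$ is incorrect on either reading.

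Case (b) occurs on a set of positive measure already for $D=V=3$, as shown in the appendix. There we also prove that regularity cannot be dropped from (a). Prior parameters below $1/2$ do slow the sampler down on some exceptional corpora.

\begin{proposition}\label{ptie}
Let $D=V=3$, $\alpha=\beta_1=\beta_2=\beta_3=\ep<1/2$ and
\[\hat P=P=\frac1{81}\begin{pmatrix}8&8&11\\8&8&11\\11&11&5\end{pmatrix}.\]
Then $\ell_P$ has exactly one local minimum on $\cM$, but $\max_\z\taus(1/4,\z)\ge cn^{5/2-\ep}$.
\end{proposition}

The proof of Theorem \ref{ta} uses Dirichlet forms. The transition matrix $K$ of $R$ is an average of orthogonal projections in $L^2(\pi)$, so $0\le K\le I$. Its Dirichlet form is
\[\cE(f)=\langle f,(I-K)f\rangle_\pi=\frac1n\sum_{i=1}^n\E\,\Var(f(\Z)\mid\Z_{-i}),\]
where $\Z_{-i}$ denotes all labels except the $i$th. On a simplex with coordinates $x_i$, let
\[\Gamma_0(g)=\sum_{i<j}x_ix_j(\partial_ig-\partial_jg)^2=\sum_ix_i(\partial_ig)^2-\Big(\sum_ix_i\partial_ig\Big)^2.\]
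On a product of simplices, $\Gamma_0$ is the sum of these expressions over the factors. A tangent vector $\xi$ has coordinate sum zero in each factor, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{ecs}
(\partial_\xi g)^2\le\Gamma_0(g)\sum_{i:\,\xi_i\ne0}\xi_i^2/x_i.
\end{equation}
We use the following known results.

\begin{lemma}\label{lknown}
\begin{itemize}
\item[(i)] (Efron--Stein; \cite[Theorem 3.1]{BLM}.) If $X_1,\ldots,X_n$ are independent, then $\Var f(X)\le\sum_i\E\,\Var(f(X)\mid X_{-i})$.
\item[(ii)] (\cite{Sh}; see also \cite{St}.) Under ${\rm Dir}(a_1,\ldots,a_k)$, smooth functions satisfy $\Var(g)\le(\sum_ia_i)^{-1}\E\,\Gamma_0(g)$.
\item[(iii)] (\cite{BL}.) If a density on a Euclidean ball is proportional to $e^{-H}$ with $\nabla^2H\ge\lambda I$, $\lambda>0$, then $\Var(g)\le\lambda^{-1}\E|\nabla g|^2$.
\item[(iv)] (\cite[Theorem 12.5]{LP}.) The worst case $\kappa$-mixing time of a finite ergodic reversible chain is at least $(t_{\rm rel}-1)\log(1/(2\kappa))$. Here the relaxation time satisfies $t_{\rm rel}\ge\Var(f)/\cE(f)$ for every nonconstant $f$.
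\end{itemize}
\end{lemma}

The plan is as follows. Given the parameters $(\theta,\phi_A,\phi_B)$, the labels are independent. This lets us transfer inequalities from the posterior of the parameters to $\cE$, without estimating $\pi$ by Stirling's formula. In case (a), that posterior concentrates around two surfaces, near each of which it is comparable to a product measure. Everywhere else we prove an inequality expressing fast escape. The delicate region is the one where a topic is almost unused.

\smallskip
{\bf Remarks on notation.} The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $n$, on $\hat P$ or on the functions involved. Throughout, $\delta$ is sufficiently small and $n$ sufficiently large. We write $|\cdot|$ for the Euclidean norm, $e_i$ for unit vectors, $\Delta_k$ for the simplex of probability vectors on $[k]$, and $M_d$ for row $d$ of $M$. Two quantities are {\em comparable} if their ratio lies in $[c,C]$. Neighborhoods are relative to the space under consideration, and smooth means smooth up to the boundary.

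\smallskip
{\bf Other remarks.} The closest recent work is that of Jonasson \cite{J3}. He proves mixing in order $n\log n$ steps for mean-field chains with a single nondegenerate attracting point and a global Lyapunov function, and an exponential lower bound when there are two such points. This applies to partially collapsed LDA, while his conclusions for full LDA are conditional on the landscape. In our setting the optimal sets are surfaces that reach the boundary. Ascolani, Manildo and Zanella \cite{AMZ} find the time scale $n^2$ in a diffusion limit for mixture models with uninformative data.

Several ideas below have precedents. Writing a measure as a mixture of product measures, and differentiating conditional expectations to obtain covariances, is the method of Bauerschmidt and Bodineau \cite{BB}. Comparisons between collapsed and uncollapsed samplers go back to Liu \cite{Liu}. Escape inequalities near saddle points are used by Menz and Schlichting \cite{MS}, and Gong, He and Shen \cite{GHS} treat potentials minimized on a manifold without boundary. Inequality (\ref{enash}) is a super-Poincar\'e inequality in the sense of Wang \cite{W}, and we use it as in the spectral profile method \cite{GMT}. For the first order equations of the likelihood, compare Kubjas, Robeva and Sturmfels \cite{KRS}.

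\section{Proof of Theorem \ref{ta}}

That almost every $P$ is regular follows from Sard's theorem; the details are in the appendix. Fix a regular $P$.

Let $\omega=(\theta,\phi_A,\phi_B)\in\Omega=[0,1]^D\times\Delta_V\times\Delta_V$. We regard each factor $[0,1]$ as a simplex with coordinates $\theta_d(A)=\theta_d$ and $\theta_d(B)=1-\theta_d$. Put
\[M_{dj}(\omega)=\theta_d\phi_A(j)+(1-\theta_d)\phi_B(j),\quad F(\omega)=\ell_{\hat P}(M(\omega)),\quad F_0(\omega)=\ell_P(M(\omega)).\]
Let $\Omega_b=\{\omega:\min_{d,j}M_{dj}(\omega)\ge b\}$ and $\Omega_+=\bigcup_{b>0}\Omega_b$. On each $\Omega_b$ we have $F\to F_0$ in $C^2$ as $\delta\to0$.

Probabilities involving $(\Z,\omega)$ refer to their joint posterior. If $\nu$ is the prior on $\Omega$, then $\omega$ has distribution $d\mu\propto e^{-nF}d\nu$. Given $\omega$, the labels are independent, and an occurrence of word $j$ in document $d$ has label $A$ with probability $p_{dj}=\theta_d\phi_A(j)/M_{dj}$. Let $k_{dj}$ be the number of such occurrences that have label $A$. A dot in place of an index denotes summation.

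Split $\Gamma_0=\Gamma_\theta+\Gamma_{\phi_A}+\Gamma_{\phi_B}$ according to the variables, let $w_T=\sum_d\theta_d(T)$ for $T=A,B$, and define
\[\Gamma=\Gamma_\theta+\frac{\Gamma_{\phi_A}}{w_A}+\frac{\Gamma_{\phi_B}}{w_B}\ \ge\ \frac{\Gamma_0}{D}.\]
The weights reflect the fact that the word distribution of a rarely used topic changes quickly.

\begin{lemma}\label{ltransfer}
Let $f:S\to{\mathbb R}$ and $g(\omega)=\E[f(\Z)\mid\omega]$. Then $g$ is smooth on $\Omega_+$, and for each fixed $b>0$,
\[\pi(f^2)\le n\cE(f)+\mu(g^2),\qquad\int_{\Omega_b}\Gamma(g)\,d\mu\le Cn^2\cE(f).\]
\end{lemma}

\begin{proof}
The function $g$ is a polynomial in the $p_{dj}$, hence smooth. Put $\sigma^2(\omega)=\Var(f(\Z)\mid\omega)$. Apply Lemma \ref{lknown}(i) given $\omega$. Since extra conditioning reduces the expected conditional variance,
\[\mu(\sigma^2)\le\sum_i\E\,\Var(f(\Z)\mid\Z_{-i},\omega)\le n\cE(f).\]
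This gives the first inequality. In the interior of $\Omega$, $g$ is a function of the log odds $\log\frac{\theta_d\phi_A(j)}{(1-\theta_d)\phi_B(j)}$. Its partial derivatives with respect to these are $g_{dj}={\rm Cov}(f(\Z),k_{dj}\mid\omega)$. On $\Omega_b$,
\[g_{dj}^2\le np_{dj}(1-p_{dj})\sigma^2\le nb^{-2}\theta_d(1-\theta_d)\phi_A(j)\phi_B(j)\,\sigma^2.\]
By the chain rule,
\[\Gamma_\theta(g)=\sum_d\frac{(\sum_jg_{dj})^2}{\theta_d(1-\theta_d)}\le Cn\sigma^2,\qquad
\Gamma_{\phi_T}(g)\le\sum_j\frac{(\sum_dg_{dj})^2}{\phi_T(j)}\le Cnw_T\sigma^2.\]
Hence $\Gamma(g)\le Cn\sigma^2$ almost everywhere on $\Omega_b$, and we integrate.
\end{proof}

\begin{lemma}\label{ltail}
There is a constant $C_0$ with $\min_\z\pi(\z)\ge e^{-C_0n}$. If $b$ is a small enough constant, then $\int_{\Omega\setminus\Omega_b}g^2d\mu\le e^{-n}\pi(f^2)$ for all $f$ and $g$ as above.
\end{lemma}

\begin{proof}
With positive prior probability, all simplex coordinates of $\omega$ are at least $1/(2V)$. Hence any given labels and words have joint prior probability at least $e^{-C_0n}$. This is a lower bound both for $\pi(\z)$ and for $\int e^{-nF}d\nu$. Outside $\Omega_b$ we have $F\ge\frac12\min_{d,j}P_{dj}\log(1/b)\ge2C_0+1$ when $b$ is small. So $\mu(\Omega\setminus\Omega_b)\le e^{-(C_0+1)n}$, while $g^2\le\max f^2\le e^{C_0n}\pi(f^2)$.
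\end{proof}

We next describe the points from which escape is fast. Let $\Sigma$ be a product of simplices. A tangent vector $\xi$ is {\em free} at $x\in\Sigma$ if $\xi_i=0$ whenever $x_i=0$.

\begin{definition}
A point $x\in\Sigma$ is unstable for a smooth function $H$ if
\begin{itemize}
\item[(U1)] $x_j>0$ and $(\partial_i-\partial_j)H(x)<0$ for two coordinates $i,j$ of the same factor, or
\item[(U2)] $\partial_\xi^2H(x)<0$ for some $\xi$ that is free at $x$.
\end{itemize}
\end{definition}

The unstable points form an open set that contains no local minimum. If (U1) fails at $x$, then each factor of $x$ is supported on the indices that maximize $-\partial_iH(x)$. In particular $\partial_\xi H(x)=0$ for all free $\xi$.

\begin{lemma}\label{lescape}
Let $\nu_\Sigma$ be a product of Dirichlet distributions on $\Sigma$. Let $H_0$ be smooth on an open set $O\subseteq\Sigma$, and let $\cK\subset O$ be a compact set of points that are unstable for $H_0$. Then, for all smooth $H$ sufficiently close to $H_0$ in $C^2(O)$, all $N>0$ and all smooth $g$,
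\[N\int_\cK g^2e^{-NH}d\nu_\Sigma\le C\int_O(\Gamma_0(g)+g^2)e^{-NH}d\nu_\Sigma,\]
with $C$ independent of $H$, $N$ and $g$.
\end{lemma}

\begin{proof}
We show that each $x\in\cK$ has a convex open neighborhood $U\subseteq O$ such that
\begin{equation}\label{elocal}
N\int h^2e^{-NH}d\nu_\Sigma\le C\int\Gamma_0(h)e^{-NH}d\nu_\Sigma
\end{equation}
for all smooth $h$ with compact support in $U$. The lemma then follows by taking $h=\chi g$, for a cutoff function $\chi$ equal to $1$ near $x$, and summing over a finite cover of $\cK$.

Under (U1), choose $U$ and $\eta>0$ so that $x_j\ge\eta$ and $(\partial_i-\partial_j)H\le-\eta$ on $U$. Parametrize the segments of $U$ parallel to $e_i-e_j$ by $y=x_i$. Let $a$ be the Dirichlet parameter of coordinate $i$, and put $d\varrho=y^{a-1}e^{-NH}dy$. The function $h^2y^ae^{-NH}$ vanishes at both ends of each segment. Integrating its derivative gives
\[\int(a+\eta Ny)h^2d\varrho\le2\int y|hh'|\,d\varrho\le\int\Big(\eta Nyh^2+\frac{y(h')^2}{\eta N}\Big)d\varrho.\]
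Hence
\begin{equation}\label{ehardy}
a\eta N\int h^2d\varrho\le\int y(h')^2d\varrho.
\end{equation}
On $U$ we have $y(h')^2\le\Gamma_0(h)/\eta$. Also, the density of $\nu_\Sigma$ is comparable to $y^{a-1}$ times a function that is constant on each segment. Integrating over the segments gives (\ref{elocal}).

Under (U2), choose $U$ and $\eta$ so that on $U$ we have $\partial_\xi^2H\le-\eta$, and $x_i\ge\eta$ whenever $\xi_i\neq0$. On a segment parallel to $\xi$, integration by parts gives
\[0\le\int(h'-NH'h)^2e^{-NH}=\int\big((h')^2+NH''h^2\big)e^{-NH}.\]
So $\eta N\int h^2e^{-NH}\le\int(h')^2e^{-NH}$. The density of $\nu_\Sigma$ is comparable to a function that is constant on each segment, and $(h')^2\le C\Gamma_0(h)$ by (\ref{ecs}). Again (\ref{elocal}) follows.
\end{proof}

To apply this, we must find the points that are not unstable for $F_0$. We begin with coordinates around a set $\Pi=\{\omega:M(\omega)=M^*\}$, where $M^*\in\cM$ has no equal rows and no proportional columns.

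The rows of $M^*$ are distinct points on a line. Number the documents so that rows $1$ and $2$ are the extreme ones. Every stochastic matrix $M$ of rank at most two near $M^*$ lies in $\cM$ and satisfies $M_d=\lambda_dM_1+(1-\lambda_d)M_2$, where $\lambda_1=1$, $\lambda_2=0$ and $0<\lambda_d<1$ for $d\ge3$. Thus $x=(M_1,M_2,\lambda_3,\ldots,\lambda_D)$ is a chart on $\cM$. Let $X$ be a small closed ball in this chart, centered at $M^*$.

Since no columns are proportional, the ratios $M_{1j}/M_{2j}$ are distinct. Let $j_A$ and $j_B$ be the indices of the smallest and the largest ratio; they are the same for all $x\in X$. For $(x,u,v)\in X\times[0,1]^2$, put
\[s_A=\frac{uM_{1j_A}}{M_{2j_A}-M_{1j_A}},\qquad s_B=\frac{vM_{2j_B}}{M_{1j_B}-M_{2j_B}},\]
and define $\Psi(x,u,v)\in\Omega$ by
\[\phi_A=M_1+s_A(M_1-M_2),\quad\phi_B=M_2+s_B(M_2-M_1),\quad\theta_d=\frac{\lambda_d+s_B}{1+s_A+s_B}.\]
Let $\cN=\{\omega:M(\omega)\in X\}$, which is a neighborhood of $\Pi$. It is the disjoint union of $\cN^+=\cN\cap\{\theta_1>\theta_2\}$ and the image $\cN^-$ of $\cN^+$ under the exchange of topics.

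\begin{lemma}\label{lchart}
The map $\Psi$ is a diffeomorphism onto $\cN^+$, and $M(\Psi(x,u,v))$ is the matrix with coordinates $x$. Which simplex coordinates of $\Psi(x,u,v)$ vanish depends only on $(u,v)$. In the coordinates $(x,u,v)$, the density of $\nu$ is comparable to
\[u^{\alpha-1}(1-u)^{\beta_{j_A}-1}\,v^{\alpha-1}(1-v)^{\beta_{j_B}-1},\]
and
\begin{equation}\label{egrad}
|\nabla_xg|^2+u(1-u)(\partial_ug)^2+v(1-v)(\partial_vg)^2\le C\Gamma_0(g).
\end{equation}
\end{lemma}

\begin{proof}
A factorization of $M$ with $\theta_1>\theta_2$ amounts to a choice of two points on the line through the rows. The point $\phi_A$ lies between $M_1$ and the boundary of $\Delta_V$, and $\phi_B$ lies between $M_2$ and the boundary on the other side. These choices are parametrized by $u$ and $v$, and they determine $\theta$ as stated. The inverse of $\Psi$ is smooth, since
\[\lambda_d=\frac{\theta_d-\theta_2}{\theta_1-\theta_2},\qquad s_A=\frac{1-\theta_1}{\theta_1-\theta_2},\qquad s_B=\frac{\theta_2}{\theta_1-\theta_2}.\]
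By compactness, the Jacobian is comparable to $1$.

The coordinates $1-\theta_1$, $\phi_A(j_A)$, $\theta_2$ and $\phi_B(j_B)$ equal $u$, $1-u$, $v$ and $1-v$ respectively, times smooth positive functions. All other simplex coordinates are smooth and positive. This proves the claims on vanishing coordinates and on the density. It also shows that the sum in (\ref{ecs}) is at most $C$ when $\xi$ is a partial derivative of $\Psi$ in $x$, at most $C/(u(1-u))$ for $\xi=\partial_u\Psi$, and at most $C/(v(1-v))$ for $\xi=\partial_v\Psi$. This gives (\ref{egrad}).
\end{proof}

\begin{lemma}\label{lstat}
Suppose that (U1) fails for $F_0$ at $\omega\in\Omega_+$, and put $Y_{dj}=P_{dj}/M_{dj}(\omega)-r_d$. Then, for all $d$, $j$ and $T\in\{A,B\}$,
\begin{equation}\label{estat}
\sum_{i}Y_{di}\phi_T(i)=0,\qquad\sum_{i}\theta_{i}(T)Y_{ij}=0.
\end{equation}
\end{lemma}

\begin{proof}
Call the two sums $a_{dT}$ and $b_{Tj}$. Up to additive terms that are constant within each factor, they equal $-\partial F_0/\partial\theta_d(T)$ and $-\partial F_0/\partial\phi_T(j)$. So $\theta_d(\cdot)$ is supported on the maximizers of $a_{d\cdot}$, and $\phi_T$ on the maximizers of $b_{T\cdot}$.

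Since $\sum_T\theta_d(T)a_{dT}=\sum_jY_{dj}M_{dj}=0$, we get $a_{dT}\le0$ and $\theta_d(T)a_{dT}=0$. Then $\sum_j\phi_T(j)b_{Tj}=\sum_d\theta_d(T)a_{dT}=0$, so also $b_{Tj}\le0$ and $\phi_T(j)b_{Tj}=0$. Now consider the identity
\[\sum_d\theta_d(B)a_{dA}=\sum_j\phi_A(j)b_{Bj}.\]
If some $a_{dA}<0$, then $\theta_d(A)=0$, and the left side is negative. If some $b_{Bj}<0$, then $\phi_B(j)=0$, so $\phi_A(j)>0$ and the right side is negative. Thus each of these situations implies the other. Together they give $M_{dj}=0$, which is excluded. The same argument applies with $A$ and $B$ exchanged.
\end{proof}

Define
\[\Xi_A=\{\omega:\theta\equiv0,\ \phi_B=q\},\qquad\Xi_B=\{\omega:\theta\equiv1,\ \phi_A=q\},\qquad Y^0_{dj}=\frac{P_{dj}-r_dq_j}{q_j}.\]
Note that $\sum_dY^0_{dj}=0$ and $\sum_jY^0_{dj}q_j=0$. By (R1), no entry of $Y^0$ is zero.

\begin{proposition}\label{pland}
If $\omega\in\Omega_+\setminus(\Xi_A\cup\Xi_B)$ is not unstable for $F_0$, then $M(\omega)$ belongs to $\cM$ and is a local minimum of $\ell_P$ there.
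\end{proposition}

\begin{proof}
Equations (\ref{estat}) hold at $\omega$. Write $M=M(\omega)=\Theta\Phi$, where $\Theta=(\theta_d(T))$ and $\Phi=(\phi_T(j))$.

Suppose first that $M$ has rank two. A tangent vector $\dot M$ to $\cM$ at $M$ has the form $\dot\Theta\Phi+\Theta\dot\Phi$ and has zero row sums. The derivative of $\ell_P$ along it is therefore $-\sum Y_{dj}\dot M_{dj}$, which vanishes by (\ref{estat}). So $M$ is a critical point, and by (R2) we may use Lemma \ref{lchart} with $M^*=M$. By symmetry we may assume that $\omega=\Psi(x,u,v)$.

If $M$ is not a local minimum, then by (R2) the Hessian of $\ell_P$ is negative in some direction $\dot x$. The curve $\gamma(s)=\Psi(x+s\dot x,u,v)$ stays in one open face of $\Omega$, so $\gamma'(0)$ and $\gamma''(0)$ are free. Hence $\partial^2_{\gamma'(0)}F_0(\omega)=(F_0\circ\gamma)''(0)<0$. This is (U2), a contradiction.

It remains to rule out rank one. In that case all rows of $M$ are equal. Summing the second equation of (\ref{estat}) over $T$ gives $\sum_dY_{dj}=0$, so the common row is $q$ and $Y=Y^0$. For a tangent vector $\xi=(\dot\theta,\dot\phi_A,\dot\phi_B)$, put $\dot M=\partial_\xi M$. The Hessian $Q$ of $F_0$ at $\omega$ is given by
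\[Q(\xi,\xi)=\sum_{d,j}\frac{P_{dj}\dot M_{dj}^2}{q_j^2}-2\sum_{d,j}\dot\theta_dY^0_{dj}\big(\dot\phi_A(j)-\dot\phi_B(j)\big).\]
We will find free vectors $\xi_1,\xi_2$ such that $Q(\xi_1,\xi_2)\ne0$ and one of $Q(\xi_1,\xi_1)$, $Q(\xi_2,\xi_2)$ is zero. Then $Q$ takes a negative value on their span, which gives (U2).

Since $\omega\notin\Xi_A\cup\Xi_B$, $\theta$ is neither identically $0$ nor identically $1$. By (\ref{estat}) and (R1), it is not the indicator of a nonempty proper subset of $[D]$ either. So $0<\theta_d<1$ for some $d$. Let $\xi_1$ be given by $\dot\theta=e_d$ and $\dot\phi_A=\dot\phi_B=0$.

If $\phi_A=\phi_B$, then both equal $q$ and $Q(\xi_1,\xi_1)=0$. Let $\xi_2$ have $\dot\phi_A=e_1-q$ and all other components zero. Then $Q(\xi_1,\xi_2)=-Y^0_{d1}\neq0$.

If $\phi_A\ne\phi_B$, then all entries of $\theta$ have a common value $\vartheta\in(0,1)$. If the supports of $\phi_A$ and $\phi_B$ were disjoint, $\vartheta\phi_A$ would be the restriction of $q$ to a nonempty proper subset of $[V]$, contradicting (\ref{estat}) and (R1). So some $j$ lies in both supports, and
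\[\xi_2:\qquad\dot\theta\equiv1,\quad\dot\phi_A=\frac{e_j-\phi_A}{\vartheta},\quad\dot\phi_B=\frac{\phi_B-e_j}{1-\vartheta}\]
is free. It has $\dot M=0$, and the columns of $Y^0$ sum to zero, so $Q(\xi_2,\xi_2)=0$. By (\ref{estat}), $Q(\xi_1,\xi_2)=-Y^0_{dj}/(\vartheta(1-\vartheta))\ne0$.
\end{proof}

Some points of $\Xi_A$ and $\Xi_B$ are degenerate saddles, where Lemma \ref{lescape} does not apply to $F_0$. Here the weights in $\Gamma$ are needed.

\begin{lemma}\label{lempty}
Fix $0<b<\min_jq_j$. There is a neighborhood $U$ of $\Xi_A\cup\Xi_B$ such that, for all smooth $g$ on $\Omega_+$,
\[n\int_Ug^2d\mu\le C\int_{\Omega_b}(\Gamma(g)+g^2)\,d\mu.\]
Moreover, no point of $\Xi_A\cup\Xi_B$ is a global minimum of $F_0$.
\end{lemma}

\begin{proof}
By symmetry it suffices to treat $\Xi_A$. Write $\theta=wa$ with $w=w_A$ and $a\in\Delta_D$. Let $U_\ep=\{w<\ep,\ |\phi_B-q|<\ep\}$, which lies in $\Omega_b$ for small $\ep\le1/2$. Let $\Sigma=\Delta_D\times\Delta_V$ be the space of pairs $(a,\phi_A)$. Denote its form $\Gamma_0$ by $\Gamma_\Sigma$, and put $\nu_\Sigma={\rm Dir}(\alpha,\ldots,\alpha)\otimes{\rm Dir}(\beta)$. On $U_\ep$, the prior is comparable to the product of $w^{D\alpha-1}dw$, $\nu_\Sigma$ and the prior of $\phi_B$.

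Under the probability vector $a$, the numbers $\partial g/\partial\theta_d$ have mean $\partial_wg$. Their variance is $w^{-2}$ times the $a$-part of $\Gamma_\Sigma(g)$. Since $\theta_d(1-\theta_d)\ge wa_d/2$, it follows that on $U_\ep$
\begin{equation}\label{epolar}
2\Gamma(g)\ge w(\partial_wg)^2+w^{-1}\Gamma_\Sigma(g).
\end{equation}
At $w=0$, $F$ depends only on $\phi_B$. So $F=F|_{w=0}+wG$, where $G$ is jointly smooth in $(a,\phi_A,w,\phi_B,\hat P)$. At $(w,\phi_B,\hat P)=(0,q,P)$, $G$ equals
\[G_0(a,\phi_A)=-\sum_{d,j}a_dY^0_{dj}\phi_A(j).\]
As $Y^0$ has a positive entry, $G_0$ takes negative values. Since $F_0$ is constant on $\Xi_A$, this proves the last statement of the lemma.

We claim that every $(a,\phi)\in\Sigma$ with $G_0(a,\phi)\ge0$ is unstable for $G_0$. If (U1) fails there, then all entries of $Y^0\phi$ and $a^\top Y^0$ are at most $-G_0(a,\phi)\le0$. The entries of the first vector sum to zero, and the second vector is orthogonal to $q$, so both vanish. Take $d$ with $a_d>0$. As $(Y^0\phi)_d=0$ and $Y^0$ has no zero entry, there is a $j$ with $\phi(j)>0$ and $Y^0_{dj}>0$. Along the free vector $(e_d-a,e_j-\phi)$, the second derivative of $G_0$ is $-2Y^0_{dj}<0$. This proves the claim.

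By compactness, there is an $\eta>0$ such that all points of $\cK=\{G_0\ge-\eta\}$ are unstable. The open set $W=\Sigma\setminus\cK$ is nonempty, since it contains the minimum of $G_0$. Fix $w>0$ and $\phi_B$ as in $U_\ep$, and put $N=nw$ and $d\varrho=e^{-NG}d\nu_\Sigma$. For small $\ep$ and $\delta$, Lemma \ref{lescape} gives
\[N\int_\cK g^2d\varrho\le C'\int_\Sigma(\Gamma_\Sigma(g)+g^2)\,d\varrho,\]
with $C'$ independent of $w$ and $\phi_B$. We deduce that
\begin{equation}\label{elink}
\int_\Sigma g^2d\varrho\le\frac CN\int_\Sigma\Gamma_\Sigma(g)\,d\varrho+C\int_Wg^2d\varrho.
\end{equation}
For $N\ge2C'$ this follows by rearranging. For $N<2C'$, the measure $\varrho$ is comparable to $\nu_\Sigma$. Since $\nu_\Sigma(W)>0$, we have $\nu_\Sigma(g^2)\le C\,\Var_{\nu_\Sigma}(g)+C\int_Wg^2d\nu_\Sigma$, and (\ref{elink}) follows from Lemma \ref{lknown}(i) and (ii).

Integrating (\ref{elink}) over $w$ and $\phi_B$ and using (\ref{epolar}), we get
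\[n\int_{U_{\ep/2}}g^2d\mu\le C\int_{U_{\ep/2}}\Gamma(g)\,d\mu+Cn\int_{U_{\ep/2}\cap\{(a,\phi_A)\in W\}}g^2d\mu.\]
For small $\ep$ and $\delta$, we have $\partial_wF=G+w\partial_wG\le-\eta/2$ on $U_\ep\cap\{(a,\phi_A)\in W\}$. On this set apply (\ref{ehardy}) in the variable $w$, with weight $w^{D\alpha-1}e^{-nF}$, to $h=\chi(w)g$. Here $\chi=1$ on $[0,\ep/2]$ and $\chi=0$ near $\ep$. This bounds the last term by $C\int_{U_\ep}(w(\partial_wg)^2+g^2)\,d\mu$, and (\ref{epolar}) finishes the proof.
\end{proof}

The function $F_0$ attains its minimum in $\Omega_+$. By Proposition \ref{pland} and Lemma \ref{lempty}, $\ell_P$ therefore has at least one local minimum on $\cM$. So in case (b) it has at least two.

\medskip
{\bf The upper bound.} Assume case (a), and let $M^*$ be the local minimum. Construct $\cN$ around it, with $X$ and $\delta$ so small that $\nabla_x^2\ell_{\hat P}\ge cI$ on $X$. This is possible by (R2). Fix $b$ so small that Lemmas \ref{ltail} and \ref{lempty} apply and $\cN\subset\Omega_b$.

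By Proposition \ref{pland}, the closure of $\Omega_b\setminus(\cN\cup U)$ is a compact set of points that are unstable for $F_0$. Apply Lemma \ref{lescape} to it with $H=F$ and $N=n$, and add Lemma \ref{lempty}. This gives
\[n\int_{\Omega_b\setminus\cN}g^2d\mu\le C\int_{\Omega_{b/2}}(\Gamma(g)+g^2)\,d\mu.\]
For $g=\E[f(\Z)\mid\omega]$ we have $\mu(g^2)\le\pi(f^2)$, so Lemmas \ref{ltransfer} and \ref{ltail} yield
\[\int_{\Omega\setminus\cN}g^2d\mu\le Cn\cE(f)+\frac Cn\pi(f^2).\]
Taking $f=1$, we get
\begin{equation}\label{econc}
\mu(\Omega\setminus\cN)\le C/n,
\end{equation}
and hence $\mu(\cN^+)=\mu(\cN^-)\ge1/3$. For general $f$ and large $n$, the first inequality of Lemma \ref{ltransfer} now gives
\begin{equation}\label{ereduce}
\pi(f^2)\le Cn\cE(f)+2\int_\cN g^2d\mu.
\end{equation}

\begin{proposition}\label{pnash}
In case (a) there are constants $C_1,p\ge1$ such that, for all $f:S\to{\mathbb R}$ and all integers $1\le L\le\sqrt n$,
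\begin{equation}\label{enash}
\pi(f^2)\le C_1\frac{n^2}{L^2}\,\cE(f)+C_1L^p\,\pi(|f|)^2.
\end{equation}
If $f(\z)=f(\bar\z)$ for all $\z$, then also
\begin{equation}\label{egap}
\Var_\pi(f)\le C_1n^2\cE(f).
\end{equation}
\end{proposition}

\begin{proof}
By Lemma \ref{lchart}, $\mu(\cdot\mid\cN^+)$ is comparable, in the coordinates $(x,u,v)$, to
\begin{equation}\label{eprod}
\rho_n\otimes{\rm Beta}(\alpha,\beta_{j_A})\otimes{\rm Beta}(\alpha,\beta_{j_B}),
\end{equation}
where $d\rho_n\propto e^{-n\ell_{\hat P}}dx$ on $X$. By Lemma \ref{lknown}(iii), $\Var_{\rho_n}(h)\le(C/n)\rho_n(|\nabla_xh|^2)$.

We claim that the range of $u$ can be cut into $L$ intervals $I$, each of probability at least $cL^{-p/2}$ under its beta distribution, such that
\[\Var(h(u)\mid u\in I)\le CL^{-2}\,\E[u(1-u)h'(u)^2\mid u\in I].\]
For $L=1$ this is Lemma \ref{lknown}(ii). For $L\ge2$, substitute $u=3s^2-2s^3$. Then $(du/ds)^2$ is comparable to $u(1-u)$, and the density of $s\in[0,1]$ is comparable to $s^{2\alpha-1}(1-s)^{2\beta_{j_A}-1}$. Cut the range of $s$ into $L$ equal intervals. Their probabilities are at least $cL^{-p/2}$ for a suitable constant $p$. After rescaling to $[0,1]$, each conditional distribution is comparable to ${\rm Beta}(1,1)$, ${\rm Beta}(2\alpha,1)$ or ${\rm Beta}(1,2\beta_{j_A})$. So Lemma \ref{lknown}(ii) proves the claim. The same holds for $v$.

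Products of $X$ with two such intervals, together with their mirror images, divide $\cN$ into $2L^2$ cells $\cC$ with $\mu(\cC)\ge cL^{-p}$. Let $g=\E[f(\Z)\mid\omega]$, and let $g_\cC$ be its $\mu$-average over $\cC$. Apply Lemma \ref{lknown}(i) to (\ref{eprod}) conditioned on a cell, and use (\ref{egrad}) and $1/n\le1/L^2$. Since $g_\cC$ minimizes $y\mapsto\int_\cC(g-y)^2d\mu$, passing to the comparable measure $\mu$ costs only a constant. Thus
\[\int_\cC(g-g_\cC)^2d\mu\le CL^{-2}\int_\cC\Gamma(g)\,d\mu.\]
Sum over the cells and use Lemma \ref{ltransfer} and (\ref{ereduce}). As $n\le n^2/L^2$, we get
\[\pi(f^2)\le C\frac{n^2}{L^2}\,\cE(f)+2\sum_\cC\mu(\cC)g_\cC^2.\]
The last sum is at most $CL^p\mu(|g|)^2\le CL^p\pi(|f|)^2$, which proves (\ref{enash}).

If $f$ is invariant under the exchange, take $L=1$. The two cells are then $\cN^\pm$, and $g$ has the same average on both. Subtracting this average from $f$ removes the last sum and proves (\ref{egap}).
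\end{proof}

Fix any $\z\in S$. Let $h_t$ be the density of $\frac12\Pro_\z(R_t\in\cdot)+\frac12\Pro_{\bar\z}(R_t\in\cdot)$ with respect to $\pi$, and put $y_t=\pi(h_t^2)$. Then $h_{t+1}=Kh_t$, $\pi(|h_t|)=1$ and $y_0\le e^{C_0n}$. Since $0\le K\le I$,
\[y_t-y_{t+1}=\langle h_t,(I-K^2)h_t\rangle_\pi\ge\cE(h_t).\]
By (\ref{enash}),
\[y_{t+1}\le y_t\exp\Big(-\frac{L^2}{2C_1n^2}\Big)\qquad\text{whenever }y_t\ge2C_1L^p.\]
Let $2^J$ be the largest power of two not exceeding $\sqrt n$. Taking $L=2^J$, we see that $y_t\le2C_12^{Jp}$ after at most $8C_0C_1n^2+1$ steps. Next take $L=2^i$ for $i=J-1,\ldots,0$. The passage from $2C_12^{(i+1)p}$ down to $2C_12^{ip}$ takes at most $2C_1p\,4^{-i}n^2+1$ steps. Summing over $i$, we find that $y_t\le2C_1$ after $Cn^2$ steps.

Each $h_t$ is invariant under the exchange, so (\ref{egap}) gives
\[y_{t+1}-1\le\Big(1-\frac1{C_1n^2}\Big)(y_t-1).\]
The total variation distance is at most $\frac12\sqrt{y_t-1}$, and the upper bound in (\ref{emain}) follows.

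\medskip
{\bf The lower bounds.} Let $\hat\omega(\z)=\E[\omega\mid\Z=\z]$ and $\hat M(\z)=M(\hat\omega(\z))$. Given the labels, the components of $\omega$ have beta and Dirichlet distributions with means
\[\hat\theta_d=\frac{k_{d.}+\alpha}{n_{d.}+2\alpha},\qquad\hat\phi_A(j)=\frac{k_{.j}+\beta_j}{k_{..}+\beta_.},\qquad\hat\phi_B(j)=\frac{n_{.j}-k_{.j}+\beta_j}{n-k_{..}+\beta_.}.\]

\begin{lemma}\label{lhat}
\begin{itemize}
\item[(i)] A step of $R$ changes $\hat\theta$ and $\hat M$ by at most $C/n$.
\item[(ii)] For every $\z$, $\E[\,|\theta-\hat\theta|^2+|M(\omega)-\hat M|^2\mid\Z=\z]\le C/n$.
\item[(iii)] Let $\omega^0$ be a local minimum of $F_0$ with $M(\omega^0)\in\cM$, and let $\eta>0$. Every sufficiently small neighborhood $U^0$ of $\omega^0$ satisfies $\pi(|\hat\omega-\omega^0|\le\eta)\ge\mu(U^0)/2$ for small $\delta$ and large $n$.
\end{itemize}
These statements do not require $P$ to be regular.
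\end{lemma}

\begin{proof}
The one-step changes and the conditional variances are $O(1/n)$ for $\theta_d$, and $O(1/(k_{..}+1))$ for $\phi_A(j)$. In $\hat M$, the vector $\hat\phi_A$ is multiplied by $\hat\theta_d\le C(k_{..}+1)/n$. The same holds for topic $B$. This gives (i). It also gives (ii), on writing $\theta_d\phi_A-\hat\theta_d\hat\phi_A=(\theta_d-\hat\theta_d)\phi_A+\hat\theta_d(\phi_A-\hat\phi_A)$.

For (iii), condition on $\omega\in U^0$. By Chebyshev's inequality, with probability at least $1/2$ all the $k_{dj}/n$ are as close as we wish to
\[P_{dj}\,p_{dj}(\omega^0)=(Y_{dj}+r_d)\,\theta^0_d\,\phi^0_A(j).\]
By (\ref{estat}), this matrix has row sums $r_d\theta_d^0$ and column sums $\phi^0_A(j)\sum_dr_d\theta^0_d$. The last sum is positive because $M(\omega^0)$ has rank two. The same holds for $B$, so $\hat\omega$ is close to $\omega^0$.
\end{proof}

Assume case (a), and let $f=|\hat\theta_1-\hat\theta_2|$. This function is invariant under the exchange, and $\cE(f)\le C/n^2$ by Lemma \ref{lhat}(i). On $\cN^+$, the $u$-derivative of $\theta_1-\theta_2=1/(1+s_A+s_B)$ is at most $-c$. Beta distributions have no atoms. So (\ref{eprod}), (\ref{econc}) and Lemma \ref{lhat}(ii) give a constant $\ep>0$ such that, for large $n$,
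\[\pi(|f-y|\le\ep)\le1/8\qquad\text{for all }y\in{\mathbb R}.\]
In particular $\Var_\pi(f)\ge c$. Lemma \ref{lknown}(iv), applied to the chain on pairs $\{\z,\bar\z\}$, gives the lower bound in (\ref{emain}).

For the stationary chain and integer $t$,
\[\E(f(R_t)-f(R_0))^2=2\langle f,(I-K^t)f\rangle_\pi\le2t\cE(f)\le Ct/n^2.\]
If $\taus(1/4,\z)\le t$, then $\Pro_\z(|f(R_t)-f(\z)|>\ep)\ge7/8-1/4$. The first part of (\ref{etyp}) follows by Markov's inequality.

It remains to prove the exponential bounds. In either case (a) or case (b), let $M^*$ be any local minimum of $\ell_P$ on $\cM$. By (R2), we can choose $\eta,\gamma>0$ such that every stochastic $M$ of rank at most two with $|M-M^*|\le3\eta$ lies in $\cM$ and has $M_1\ne M_2$, and such that for these matrices
\[\ell_P(M)\ge\ell_P(M^*)+3\gamma\qquad\text{if }\eta\le|M-M^*|\le3\eta.\]
Let $\Lambda=\{\z:|\hat M(\z)-M^*|\le2\eta\}$, and let $\partial\Lambda$ be the set of states of $\Lambda$ with a neighbor outside $\Lambda$. By Lemma \ref{lhat}(i) and (ii),
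\[\pi(\partial\Lambda)\le2\mu(\eta\le|M(\omega)-M^*|\le3\eta).\]
Pick $\omega^0$ with $M(\omega^0)=M^*$. By Lemma \ref{lhat}(iii), it has a neighborhood $U^0$ such that $\pi(\Lambda)\ge\mu(U^0)/2$ and $F_0\le\ell_P(M^*)+\gamma$ on $U^0$. For small $\delta$, we have $|F-F_0|\le\gamma/2$ on both of these parameter sets. Hence $\pi(\partial\Lambda)\le Ce^{-\gamma n}\pi(\Lambda)$. By stationarity and a union bound,
\begin{equation}\label{eexit}
\Pro_{\pi(\cdot\mid\Lambda)}(R\text{ leaves }\Lambda\text{ by time }t)\le Cte^{-\gamma n}.
\end{equation}

In case (b), two local minima and a small $\eta$ give two disjoint sets $\Lambda$, each invariant under the exchange. One of them has $\pi(\Lambda)\le1/2$. By (\ref{eexit}), some state in it has $\taus(1/4,\z)\ge e^{\gamma n/2}$. This proves (b).

In case (a), we may take $X$ so small that $|M(\omega)-M^*|\le\eta$ on $\cN$. Then $\pi(\Lambda)\ge1-C/n$ by (\ref{econc}) and Lemma \ref{lhat}(ii). Since $\hat M_1-\hat M_2=(\hat\theta_1-\hat\theta_2)(\hat\phi_A-\hat\phi_B)$, we have $|\hat\theta_1-\hat\theta_2|\ge c$ on $\Lambda$. So the sign of $\hat\theta_1-\hat\theta_2$ cannot change while $R$ stays in $\Lambda$. Each sign has stationary probability at most $1/2$. Thus a state $\z\in\Lambda$ with $\taum(1/4,\z)\le e^{\gamma n/2}$ must lead out of $\Lambda$ by that time with probability at least $1/4$. By (\ref{eexit}), such states have total mass at most $Ce^{-\gamma n/2}$. This proves the second part of (\ref{etyp}) and completes the proof of Theorem \ref{ta}. \hfill$\Box$

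\medskip
{\bf Final remarks.} The upper bound was proved in $L^2(\pi)$. By the Cauchy--Schwarz inequality, after $Cn^2\log(1/\kappa)$ steps from any state, every pair $\{\z,\bar\z\}$ therefore has probability within a factor $1\pm\kappa$ of its posterior probability.

Our constants come from compactness, so the theorem says nothing about $D$ or $V$ growing with $n$, or about words that are rare in some document. The restriction to two topics is used both in Lemma \ref{lchart} and in the classification of stationary points, and we make no claim for three or more topics. We also do not know the exact order for matrices that are not regular, including the one in Proposition \ref{ptie}.

\section{Appendix}

{\bf Almost every $P$ is regular.} Condition (R1) fails only on the zero sets of finitely many nonzero polynomials. Condition (R2) is invariant under scaling of $P$, so we may let $P$ range over ${\mathbb R}^{D\times V}$. For each $M\in\cM$, the linear map $P\mapsto d\ell_P(M)$ is onto the cotangent space of $\cM$ at $M$. Hence
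\[{\mathcal T}=\{(P,M):M\text{ is a critical point of }\ell_P\text{ on }\cM\}\]
is a vector bundle over $\cM$ of total dimension $DV$. A vector $(0,\dot M)$ is tangent to ${\mathcal T}$ exactly when $\dot M$ is in the kernel of the Hessian. So the matrices $P$ that have a degenerate critical point are the critical values of the projection $(P,M)\mapsto P$. They form a null set by Sard's theorem.

The matrices with two equal rows or two proportional columns form a semialgebraic subset of $\cM$. It has empty interior, since a small perturbation of a factorization $M=M(\omega)$ makes the $\theta_d$ distinct and the ratios $\phi_A(j)/\phi_B(j)$ distinct. It is therefore a finite union of submanifolds of lower dimension. The part of ${\mathcal T}$ above it has dimension less than $DV$, and so projects to a null set. \hfill$\Box$

\medskip
{\bf Proof of Corollary \ref{ca}.} Let $P$ have rank two, and put $M^*=(P_{dj}/r_d)\in\cM$. On the set of all positive stochastic matrices, $\ell_P$ has a positive definite Hessian and is minimized at $M^*$. So $M^*$ is a nondegenerate minimum on $\cM$. If $D=2$ or $V=2$, then $\cM$ is open in that set, so there is no other critical point. This proves (ii). It also proves (i), since for $D=V=2$ the remaining conditions in (R1) and (R2) all reduce to $\det P\ne0$.

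In (iii), the law of large numbers gives $P_{dj}=r_dM_{dj}(\omega)$ with $\omega\sim\nu$. Then
\[P_{dj}-r_dq_j=r_d\Big(\theta_d-\sum_ir_i\theta_i\Big)\big(\phi_A(j)-\phi_B(j)\big).\]
So almost surely $P$ has rank two, (R1) holds, and $M^*$ has no equal rows or proportional columns. It remains to verify the following auxiliary fact.

\begin{lemma}\label{lrank}
If $P$ has rank two, then $M^*$ is the only critical point of $\ell_P$ on $\cM$.
\end{lemma}

\begin{proof}
Let $M$ be critical, and put $Q_{dj}=r_dM_{dj}$. Then $Q$ is a critical point of $\sum(Q_{dj}-P_{dj}\log Q_{dj})$ among all positive matrices of rank two. So the matrix $(P_{dj}/Q_{dj}-1)$ annihilates the row space and the column space of $Q$. In particular $Q$ has the same margins as $P$. Subtracting $(r_dq_j)$ from $P$ or from $Q$ leaves a matrix of rank one. Hence
\[P_{dj}=r_dq_j(1+s_dt_j),\qquad Q_{dj}=r_dq_j(1+x_dy_j),\]
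where $s,x$ are nonzero and orthogonal to $r$, and $t,y$ are nonzero and orthogonal to $q$. The annihilation property gives
\begin{equation}\label{ecrit}
\sum_jq_jy_j\frac{s_dt_j-x_dy_j}{1+x_dy_j}=0\ \text{ for all }d,\qquad
\sum_dr_dx_d\frac{s_dt_j-x_dy_j}{1+x_dy_j}=0\ \text{ for all }j.
\end{equation}
By the first equation, the strictly concave function $\xi\mapsto\sum_jq_j(1+s_dt_j)\log(1+\xi y_j)$ is maximal at $x_d$. Its derivative at $0$ is $s_d\sum_jq_jt_jy_j$, so this number has the same sign as $x_d$. Since $x\neq0$, we may assume that $\sum_jq_jt_jy_j>0$, after replacing $(x,y)$ by $(-x,-y)$ if necessary. Then ${\rm sign}(x_d)={\rm sign}(s_d)$ for all $d$. So $\sum_dr_ds_dx_d>0$, and the same argument for columns gives ${\rm sign}(y_j)={\rm sign}(t_j)$.

Restrict to indices with $x_d\ne0$ and $y_j\ne0$, and define the positive numbers
\[a_d=\frac{s_d}{x_d},\qquad b_j=\frac{t_j}{y_j},\qquad W_{dj}=\frac{r_dq_jx_d^2y_j^2}{1+x_dy_j}.\]
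By (\ref{ecrit}), the matrix $(W_{dj}(a_db_j-1))$ has zero row and column sums. As in the usual uniqueness argument for matrix scaling, it follows that
\[\sum_{d,j}W_{dj}(a_db_j-1)(\log a_d+\log b_j)=0.\]
Every term is nonnegative, so $a_db_j=1$ throughout. Thus $Q=P$.
\end{proof}

{\bf Case (b) has positive measure.} Let $D=V=3$. In a stochastic matrix of rank at most two, one row is a convex combination of the others, say $M_2=\lambda M_1+(1-\lambda)M_3$. Then
\[M_{11}M_{22}M_{33}\le\lambda M_{33}M_{11}(1-M_{11})+(1-\lambda)M_{11}M_{33}(1-M_{33})\le1/4.\]
The value $1/4$ is attained only if some row $d$ equals $e_d$ and the other two rows are uniform on $[3]\setminus\{d\}$. So $\ell_{I/3}$ has exactly three minimizers among these matrices. Each has rank two and is a limit of points of $\cM$.

If $P$ is a frequency matrix with $|P-I/3|\le\eta$, then $\ell_P\ge(1-3\eta)\ell_{I/3}$. Also $\ell_P\to\ell_{I/3}$ pointwise on $\cM$ as $\eta\to0$. For small $\eta$, the minimum of $\ell_P$ over a fixed small closed ball around each of the three matrices is therefore attained inside the ball, and necessarily at a point of $\cM$. Hence every regular $P$ near $I/3$ falls under case (b).

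\medskip
{\bf Proof of Proposition \ref{ptie}.} By Lemma \ref{lrank}, the only local minimum is $M^*=3P$. By Pinsker's inequality, $F-\min F\ge c|M(\omega)-M^*|^2$. The reverse inequality holds, with another constant, near $\Pi=\{\omega:M(\omega)=M^*\}$. Put
\[y(\omega)=\max(\phi_A(3),\phi_B(3)),\qquad{\mathcal I}(U)=\int_Ue^{-n(F-\min F)}d\nu.\]
Then $\mu={\mathcal I}/{\mathcal I}(\Omega)$, and on $\Pi$ the function $y$ ranges over $[11/27,1]$.

The set $\Pi\cap\{y=11/27\}$ contains a smooth curve in the interior of the face $\{\theta_1=\theta_2=1\}$. The set $\Pi\cap\{y=1\}$ contains one in the interior of the face $\{\phi_A(1)=\phi_A(2)=0\}$. Both faces have dimension five and codimension two. So the $n^{-1/2}$-neighborhood of a fixed short piece of either curve has prior mass at least $c(n^{-1/2})^{4+2\ep}$. If $U^0$ and $U^1$ are fixed small neighborhoods of a point on the first and on the second curve respectively, it follows that
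\[{\mathcal I}(U^0),\ {\mathcal I}(U^1)\ge cn^{-2-\ep}.\]

Next let $U^*=\{1/2\le y\le9/10\}$, and fix a small $\eta>0$. The part of $U^*$ where $|M(\omega)-M^*|>\eta$ contributes at most $e^{-cn}$ to ${\mathcal I}(U^*)$. On the rest we may assume $\theta_1>\theta_3$, by symmetry. Use the coordinates of Lemma \ref{lchart}, based on rows $1$ and $3$, with $u$ replaced by $y=\phi_A(3)$. On this set the only simplex coordinates that can vanish are $\theta_3$ and $\phi_B(3)$, which are comparable to $v$ and $1-v$. So the prior density is comparable to $(v(1-v))^{\ep-1}$. Since $x$ has five dimensions, we get
\[{\mathcal I}(U^*)\le Cn^{-5/2}.\]

Let $f(\z)=\psi(y(\hat\omega(\z)))$, where $\psi$ is $0$ on $[0,0.6]$, $1$ on $[0.8,1]$ and linear in between. This function is invariant under the exchange. By Lemma \ref{lhat}(iii),
\[\Var_\pi(f)\ge\tfrac12\min\big(\pi(f=0),\pi(f=1)\big)\ge cn^{-2-\ep}/{\mathcal I}(\Omega).\]
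By Lemma \ref{lhat}(ii), the states with $|\hat M-M^*|>\eta$ have mass at most $2\mu(|M(\omega)-M^*|>\eta/2)\le e^{-cn}/{\mathcal I}(\Omega)$. At all other states $|\hat\theta_1-\hat\theta_3|\ge c$, so both labels are used at least $cn$ times. There a step changes $\hat\omega$ by $O(1/n)$, and $|\omega-\hat\omega|\le1/20$ with conditional probability at least $1/2$. Among these states, those from which $f$ can change therefore have mass at most $2\mu(U^*)$. Thus
\[\cE(f)\le\big(Cn^{-2}n^{-5/2}+e^{-cn}\big)/{\mathcal I}(\Omega).\]
So $\Var_\pi(f)/\cE(f)\ge cn^{5/2-\ep}$, and Lemma \ref{lknown}(iv) finishes the proof. \hfill$\Box$

\begin{thebibliography}{99}
\bibitem{AMZ} F. Ascolani, P. Manildo and G. Zanella, A fast non-reversible sampler for Bayesian mixture models, arXiv:2510.03226 (2025).
\bibitem{BB} R. Bauerschmidt and T. Bodineau, A very simple proof of the LSI for high temperature spin systems, {\em J. Funct. Anal.} {\bf 276} (2019), 2582--2588.
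\bibitem{BNJ} D. M. Blei, A. Y. Ng and M. I. Jordan, Latent Dirichlet allocation, {\em J. Mach. Learn. Res.} {\bf 3} (2003), 993--1022.
\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart, {\em Concentration Inequalities}, Oxford University Press, 2013.
\bibitem{BL} H. J. Brascamp and E. H. Lieb, On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation, {\em J. Funct. Anal.} {\bf 22} (1976), 366--389.
\bibitem{GMT} S. Goel, R. Montenegro and P. Tetali, Mixing time bounds via the spectral profile, {\em Electron. J. Probab.} {\bf 11} (2006), 1--26.
\bibitem{GHS} Y. Gong, N. He and Z. Shen, Poincar\'e inequality for local log-Polyak--\L ojasiewicz measures: non-asymptotic analysis in low-temperature regime, arXiv:2501.00429.
\bibitem{GS} T. L. Griffiths and M. Steyvers, Finding scientific topics, {\em Proc. Natl. Acad. Sci. USA} {\bf 101} (2004), 5228--5235.
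\bibitem{J1} J. Jonasson, Fast mixing for Latent Dirichlet Allocation, arXiv:1701.02960 (2017).
\bibitem{J2} J. Jonasson, Slow mixing for Latent Dirichlet Allocation, {\em Statist. Probab. Lett.} {\bf 129} (2017), 96--100.
\bibitem{J3} J. Jonasson, The mixing time of mean-field Gibbs--Ornstein--Uhlenbeck processes, arXiv:2610.08103 (2026).
\bibitem{JM} J. Jonasson and M. Magnusson, Rapid mixing in unimodal landscapes and efficient simulated annealing for multimodal distributions, arXiv:2101.10004 (2021).
\bibitem{KRS} K. Kubjas, E. Robeva and B. Sturmfels, Fixed points of the EM algorithm and nonnegative rank boundaries, {\em Ann. Statist.} {\bf 43} (2015), 422--461.
\bibitem{LP} D. A. Levin and Y. Peres, {\em Markov Chains and Mixing Times}, 2nd ed., American Mathematical Society, 2017.
\bibitem{Liu} J. S. Liu, The collapsed Gibbs sampler in Bayesian computations with applications to a gene regulation problem, {\em J. Amer. Statist. Assoc.} {\bf 89} (1994), 958--966.
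\bibitem{MS} G. Menz and A. Schlichting, Poincar\'e and logarithmic Sobolev inequalities by decomposition of the energy landscape, {\em Ann. Probab.} {\bf 42} (2014), 1809--1884.
\bibitem{Sh} N. Shimakura, \'Equations diff\'erentielles provenant de la g\'en\'etique des populations, {\em T\^ohoku Math. J.} {\bf 29} (1977), 287--318.
\bibitem{St} W. Stannat, On the validity of the log-Sobolev inequality for symmetric Fleming--Viot operators, {\em Ann. Probab.} {\bf 28} (2000), 667--684.
\bibitem{W} F.-Y. Wang, Functional inequalities for empty essential spectrum, {\em J. Funct. Anal.} {\bf 170} (2000), 219--245.
\end{thebibliography}

\end{document}
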